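\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf A Random Threshold and the Convergence Time of Consensus with Fixed Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the equal-neighbor consensus algorithm on a $B$-connected sequence of undirected $n$-node graphs with self-loops, where each node has the same degree whenever it is not isolated. Olshevsky and Tsitsiklis proved that accuracy $\epsilon\in(0,1)$ is then reached in $B+4n^3B\ln(2n/\epsilon)$ steps. We give a short proof of their theorem, with the smaller bound $2n^3B\lceil\log_2(1/\epsilon)\rceil$. The proof follows the weighted sum of the distances from the node values to one randomly chosen threshold, and rests on the triangle inequality and the union bound.
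\end{abstract}

\section{Introduction}

In a consensus algorithm, the nodes of a network approach a common value by repeatedly averaging with their neighbors. Such schemes converge under weak connectivity assumptions, even if the links change at every step \cite{TBA86,JLM03}, but the time they need can be exponential in the number of nodes.

Olshevsky and Tsitsiklis \cite{OT13} showed that equal-weight averaging on $B$-connected undirected graphs takes only polynomial time, provided that the degree of a node changes only through the node becoming isolated or ceasing to be so. The purpose of this paper is to give a simpler proof of their theorem.

\subsection{Model, notation, and background}

Let $G(0),G(1),\ldots$ be undirected graphs on the nodes $1,\ldots,n$, with a self-loop at every node. We write $N_i(t)$ for the set of neighbors of $i$ in $G(t)$, which includes $i$, and $d_i(t)=|N_i(t)|$ for its degree. Node $i$ is \emph{isolated} at time $t$ if $d_i(t)=1$. Starting from a vector $x(0)\in\mathbb{R}^n$, the nodes update their values by
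\begin{equation}\label{update}
x_i(t+1)=\frac{1}{d_i(t)}\sum_{j\in N_i(t)}x_j(t),\qquad i=1,\ldots,n.
\end{equation}

Given a positive integer $B$, we refer to the times $lB,\ldots,(l+1)B-1$ as \emph{block} $l$, for $l=0,1,\ldots$. A graph sequence is \emph{$B$-connected} if the union of its graphs over each complete block is connected.

Let $I(t)$ be the interval $[\min_i x_i(t),\max_i x_i(t)]$, and let $S(t)$ be its length. Every new value is an average of old ones, so
\begin{equation}\label{nested}
I(0)\supseteq I(1)\supseteq I(2)\supseteq\cdots.
\end{equation}
The graphs $G(0),\ldots,G(k-1)$ \emph{achieve $\epsilon$-consensus} if $S(k)\leq\epsilon S(0)$ for every $x(0)$. This is automatic when $\epsilon\geq1$, so we take $0<\epsilon<1$ throughout.

\subsection{Our results}

Section \ref{mainproof} contains a self-contained proof of the following.

\begin{theorem}\label{mainthm}
Let $G(0),\ldots,G(k-1)$ be a $B$-connected sequence of undirected graphs on $n$ nodes, with all self-loops present. Assume that there are numbers $d_1,\ldots,d_n$ with $d_i(t)\in\{1,d_i\}$ for all $i$ and $t$. Then the sequence achieves $\epsilon$-consensus whenever
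\[
k\geq 2n^3B\,\lceil\log_2(1/\epsilon)\rceil .
\]
In particular, it does so whenever $k\geq B+4n^3B\ln(2n/\epsilon)$.
\end{theorem}

The last sentence is Theorem 1 of \cite{OT13}. Our proof has two steps. First, for a threshold $c$ in the range of the values, each block reduces $\sum_i d_i|x_i-c|$ by at least four times the distance from $c$ to the nearest value. Second, a random threshold is on average far from all the values, because there are only $n$ of them.

In Section \ref{markov}, we record the resulting bound for random walks.

\subsection{Previous work}

Polynomial bounds were obtained for a fixed graph by Landau and Odlyzko \cite{LO81}, and for doubly stochastic updates on $B$-connected graphs by Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis \cite{NOOT09}. Sequences with fixed degrees that are connected at every step are treated in \cite{Ch11,CB20,SZ19}.

The proof in \cite{OT13} builds on \cite{NOOT09} and studies a weighted variance. It decomposes the one-step decrease of the variance over pairs of nodes, sorts the values, and estimates the weight across each of the $n-1$ resulting cuts. It then matches the $n-1$ gaps between sorted values to distinct terms of the decrease over a block. Finally, it compares the squared gaps with the variance, and the variance with $S$.

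The shortest earlier route that we know of is due to Chazelle and Karntikoon \cite[Lemmas 2.2 and 2.3]{CK22}; see also \cite[Section 3.2]{CK24}. They do not state the theorem of \cite{OT13}, but their lemmas on reversible systems yield the same contraction of the variance over a block. They bound the one-step decrease in terms of the longest edge at each node, grow a spanning tree over time, and charge the tree edges added at each step to distinct nodes. They then show that the tree edges cover the range of the values, and apply the Cauchy--Schwarz inequality. A conversion from the variance to $S$ completes this route.

Both arguments must collect $n-1$ contributions from every block without counting any of them twice. Ours needs just one edge from each block, so the sorting and matching, or the spanning tree and charging, disappear. It also makes no use of a conserved average or a quadratic form, and it bounds $S$ directly.

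Several ingredients are borrowed. The device of waiting for the first edge across a cut appears in \cite{NOOT09,OT13}, and the covering step of \cite{CK22} applies it to the cut defined by an arbitrary threshold. It is well known that weighted sums of convex functions of the values are Lyapunov functions for averaging; see, for example, Touri and Nedi\'c \cite{TN14}. Averaging over a threshold is familiar from proofs of Cheeger's inequality \cite{LPW08}. Our contribution is to combine these ideas so that a single cut per block suffices.

The removal of the $\ln n$ term is a by-product. Sauerwald and Zanetti \cite{SZ19} already have an $O(n^3)$ mixing bound for lazy walks on sequences of connected graphs with a common stationary distribution, and the inequalities of \cite{CK22} can also be summed over blocks so as to avoid this term.

\section{Proof of Theorem \ref{mainthm}}\label{mainproof}

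We work under the hypotheses of Theorem \ref{mainthm}, and consider only blocks that lie entirely within the given sequence. We may assume that $1\leq d_i\leq n$, by taking $d_i=1$ for a node that is always isolated. For a real number $c$, define
\[
V_c(t)=\sum_{i=1}^n d_i\,|x_i(t)-c|,\qquad r_c(t)=\min_i|x_i(t)-c|.
\]

The first lemma measures the cancellation that occurs when values on opposite sides of $c$ are averaged.

\begin{lemma}\label{drop}
If $c\in I(lB)$, then $V_c(lB)-V_c((l+1)B)\geq 4r_c(lB)$.
\end{lemma}

\begin{IEEEproof}
The update commutes with subtracting a constant from all values, so we may take $c=0$. We have
\begin{align}
V_0(t)-V_0(t+1)
&=\sum_{i=1}^n d_i(t)\big(|x_i(t)|-|x_i(t+1)|\big)\notag\\
&=\sum_{i=1}^n\Bigg[\sum_{j\in N_i(t)}|x_j(t)|-\bigg|\sum_{j\in N_i(t)}x_j(t)\bigg|\Bigg].\label{cancel}
\end{align}
The first equality holds because a node with $d_i(t)\neq d_i$ is isolated and keeps its value. The second uses Eq.~(\ref{update}) and the fact that each $j$ belongs to exactly $d_j(t)$ of the sets $N_i(t)$. By the triangle inequality, every bracket in Eq.~(\ref{cancel}) is nonnegative. Thus $V_0$ never increases, and we may assume that $r=r_0(lB)$ is positive.

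At time $lB$, the nodes split into those with value at least $r$ and those with value at most $-r$. Both groups are nonempty, since $0\in I(lB)$. By $B$-connectivity, there is a first time $t$ in block $l$ at which an edge joins a node $p$ of the first group to a node $q$ of the second. Until then each group has averaged only within itself, so $x_p(t)\geq r$ and $x_q(t)\leq-r$.

Because of the self-loops, $N_p(t)$ and $N_q(t)$ each contain both $p$ and $q$. By the triangle inequality again, the brackets for $i=p$ and $i=q$ are each at least
\[
|x_p(t)|+|x_q(t)|-|x_p(t)+x_q(t)|\geq 2r.
\]
Hence $V_0$ decreases by at least $4r$ at this step.
\end{IEEEproof}

We now pick the threshold at random.

\begin{lemma}\label{decay}
After $m\geq1$ blocks, we have $S(mB)\leq n^3S(0)/m$.
\end{lemma}

\begin{IEEEproof}
Let $L=S(mB)$, which we may assume is positive, and choose $c$ uniformly in $I(mB)$. By Eq.~(\ref{nested}), Lemma \ref{drop} applies to each of the blocks $0,\ldots,m-1$. Summing over them, and using $V_c(mB)\geq0$ and $c\in I(0)$, we get
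\begin{equation}\label{total}
4\sum_{l=0}^{m-1}r_c(lB)\leq V_c(0)\leq n^2S(0).
\end{equation}
The probability that $c$ lies within distance $u$ of a given point is at most $2u/L$. The $n$ values $x_i(lB)$ do not depend on $c$, so the union bound gives
\[
E[r_c(lB)]=\int_0^\infty P\big(r_c(lB)>u\big)\,du
\geq\int_0^{L/(2n)}\Big(1-\frac{2nu}{L}\Big)\,du=\frac{L}{4n}.
\]
Taking expectations in Eq.~(\ref{total}) yields $mL/n\leq n^2S(0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{mainthm}]
Lemma \ref{decay} can be applied starting from the beginning of any block. It shows that every $2n^3$ consecutive blocks reduce $S$ by at least half. Since $S$ never increases, we have $S(k)\leq\epsilon S(0)$ once $k\geq2n^3B\lceil\log_2(1/\epsilon)\rceil$. The last assertion follows from
\[
2n^3B\Big\lceil\log_2\frac1\epsilon\Big\rceil
\leq\frac{2}{\ln2}\,n^3B\ln\frac2\epsilon
\leq B+4n^3B\ln\frac{2n}{\epsilon}.
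\]
This completes the proof.
\end{IEEEproof}

\begin{remark}
For $y\in[a,b]$, the integral $\int_a^b|y-c|\,dc$ is a quadratic function of $y$. Averaging $V_c$ over an interval that contains all the values therefore gives a quadratic Lyapunov function like those of \cite{OT13,CK22}. The saving comes from estimating the decrease before averaging over $c$. One edge may serve many thresholds, and linearity of expectation adds up its contributions with no risk of double counting.
\end{remark}

\section{Markov chain interpretation}\label{markov}

As observed in \cite{OT13}, a bound on the consensus time also controls how quickly a random walk forgets its starting point. Let $X(0),X(1),\ldots$ be the walk in which $X(t+1)$ is drawn uniformly from $N_{X(t)}(t)$.

\begin{corollary}
Suppose that $G(0),\ldots,G(k-1)$ satisfy the hypotheses of Theorem \ref{mainthm}, and that $k\geq T$, where $T=2n^3B\lceil\log_2(1/\epsilon)\rceil$. Then, for all nodes $i,j$ and every set of nodes $U$,
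\[
\big|P(X(k)\in U\mid X(0)=i)-P(X(k)\in U\mid X(0)=j)\big|\leq\epsilon.
\]
\end{corollary}

\begin{IEEEproof}
For $0\leq s\leq T$, let $x_i(s)$ be the probability that a walk started from $i$ at time $T-s$ is in $U$ at time $k$. Conditioning on its first move shows that $x(s)$ obeys Eq.~(\ref{update}) for the reversed sequence $G(T-1),\ldots,G(0)$. This sequence satisfies the degree assumption, and it is $B$-connected because $B$ divides $T$. Theorem \ref{mainthm} gives $S(T)\leq\epsilon S(0)\leq\epsilon$, which is the claim.
\end{IEEEproof}

\end{document}
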